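# A one-inequality proof of the bisimulation transfer bounds for finite MDPs

Claude

*Autonomous unpublished manuscript*

(Extended Abstract)

**Categories and Subject Descriptors**

I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

**General Terms**

Theory

**Keywords**

Markov Decision Processes, Bisimulation metrics, Policy transfer, Maximum principle

## 1. MAIN RESULTS

An agent that has solved one Markov Decision Process (MDP) can act in a second one by copying what it would do in a similar state of the first. Castro & Precup (2010) measured similarity with bisimulation metrics, and showed that the copied action loses at most twice the distance between the two states. We give a simpler proof of this theorem and of its two companions.

Throughout, $M_i=\langle S_i,A_i,P_i,R_i\rangle$, $i=1,2$, are finite MDPs with a common discount factor $\gamma\in(0,1)$. All we need to know about their optimal values is that they satisfy the Bellman equations (Puterman, 1994):

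$$Q_i^*(s,a)=R_i(s,a)+\gamma\sum_x P_i(s,a)(x)\,V_i^*(x),\qquad V_i^*(s)=\max_a Q_i^*(s,a).\tag{1}$$

Fix an optimal policy $\pi^*$ of the source $M_1$, so that $V_1^*(s)=Q_1^*(s,\pi^*(s))$. Any function $d:S_1\times S_2\to\mathbb R$ extends to state-action pairs by

$$d((s,a),(t,b))=|R_1(s,a)-R_2(t,b)|+\gamma\min_\lambda\sum_{x,y}\lambda(x,y)\,d(x,y).\tag{2}$$

Here $\lambda$ ranges over the distributions on $S_1\times S_2$ with marginals $P_1(s,a)$ and $P_2(t,b)$, so the minimum is the Kantorovich distance. The weights $1$ and $\gamma$ are the usual ones for comparing distances with values. Each distance below is defined as the solution of a fixed-point equation, and we use nothing about it except that equation. The bounds hold however ties are broken.

The transfer theorems rest on the estimate $|V_1^*(s)-V_2^*(t)|\le d(s,t)$. Ferns, Panangaden & Precup (2004) proved it within one MDP, by induction on the iterates of both the values and the metric, followed by a limit. Their treatment of infinite state spaces (2005) also uses induction and limits, as do the two-MDP proofs of Tao, Xu & You (2025a, 2025b). The shortest alternatives we know still rely on the convergence of an iteration. One can hold the metric fixed and iterate only the values. One can also argue by coinduction, as Castro, Kastner, Panangaden & Rowland (2021) do for an on-policy distance, following Kozen (2006). In each case, the transfer theorem then needs the one-step estimate a second time, to pass from $V^*$ to $Q^*$. Castro & Precup defer their own proofs to a technical report, which we have not seen, so our comparison is with the arguments just listed.

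Our proof has no iterates, induction or limit. We write the one-step estimate once, directly for $Q^*$, with the worst violation of the desired bound as a slack term. This single inequality shows that there is no violation, and it also bounds the loss of the transferred action.

The ingredients are classical. Without the slack, the estimate is that of Ferns et al. Bounding a worst error by $\gamma$ times itself, and paying for an error twice when choosing greedily, are standard in dynamic programming (see, e.g., Singh & Yee, 1994). Maximizing a penalized difference over pairs of points is the "doubling of variables" used in comparison principles (Crandall, Ishii & Lions, 1992). We claim only the shorter route obtained by combining them.

**Bisimulation-metric transfer:** Let $A_1=A_2$. The bisimulation metric is defined by

$$d_\sim(s,t)=\max_a d_\sim((s,a),(t,a)).$$

Given $t\in S_2$, choose $s_t$ minimizing $d_\sim(s,t)$ and put $\pi_\sim(t)=\pi^*(s_t)$.

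THEOREM 1.1 (Castro & Precup). *Every $t\in S_2$ satisfies*

$$|Q_2^*(t,\pi_\sim(t))-V_2^*(t)|\le 2\min_{s\in S_1}d_\sim(s,t),$$

*and equality can occur with a positive right-hand side.*

PROOF. Write $d=d_\sim$ and let

$$\varepsilon=\max_{s,t}\big(|V_1^*(s)-V_2^*(t)|-d(s,t)\big).$$

Take any $(s,a)$ and $(t,b)$, and let $\lambda$ attain the minimum in (2). Both expectations in (1) can be taken under $\lambda$, so

$$\begin{aligned}|Q_1^*(s,a)-Q_2^*(t,b)|&\le|R_1(s,a)-R_2(t,b)|+\gamma\sum_{x,y}\lambda(x,y)\,|V_1^*(x)-V_2^*(y)|\\&\le d((s,a),(t,b))+\gamma\varepsilon.\end{aligned}\tag{3}$$

With $b=a$, this says that the lists $Q_1^*(s,\cdot)$ and $Q_2^*(t,\cdot)$ differ entrywise by at most $d(s,t)+\gamma\varepsilon$. So do their maxima, $V_1^*(s)$ and $V_2^*(t)$. Hence $\varepsilon\le\gamma\varepsilon$, that is, $\varepsilon\le0$. For $s=s_t$ and $a_t=\pi_\sim(t)$ we therefore have

$$V_2^*(t)\le V_1^*(s)+d(s,t)=Q_1^*(s,\pi^*(s))+d(s,t)\le Q_2^*(t,a_t)+2d(s,t).\tag{4}$$

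Since $Q_2^*(t,a_t)\le V_2^*(t)$, the bound follows. Section 2 gives a case of equality. ∎

Inequality (3) holds for every $d$, with $\varepsilon$ defined from that $d$. The other two theorems need only a different reading of it.

**Lax-bisimulation transfer:** Now $A_1$ and $A_2$ may differ. The lax metric (Taylor, Precup & Panangaden, 2009) is defined by

$$d_L(s,t)=\max\Big\{\max_a\min_b d_L((s,a),(t,b)),\ \max_b\min_a d_L((s,a),(t,b))\Big\}.$$

Choose $s_t$ minimizing $d_L(s,t)$, and let $\pi_L(t)$ be an action $b$ minimizing $d_L((s_t,\pi^*(s_t)),(t,b))$.

THEOREM 1.2 (Castro & Precup). *Every $t\in S_2$ satisfies $|Q_2^*(t,\pi_L(t))-V_2^*(t)|\le2d_L(s_t,t)$, and equality can occur with a positive right-hand side.*

PROOF. Take $d=d_L$. By (3), each entry of either list $Q_1^*(s,\cdot)$, $Q_2^*(t,\cdot)$ is within $d(s,t)+\gamma\varepsilon$ of some entry of the other. The maxima are then equally close, so again $\varepsilon\le\gamma\varepsilon$ and $\varepsilon\le0$. The action $a_t=\pi_L(t)$ satisfies $d((s_t,\pi^*(s_t)),(t,a_t))\le d(s_t,t)$, so (4) holds with $s=s_t$. For equality, see Section 2. ∎

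**Pessimistic transfer:** This distance keeps only the optimal source action. We use its definition as spelled out by Santara, Madan, Mitra & Ravindran (2020):

$$d_\approx(s,t)=\max_b d_\approx((s,\pi^*(s)),(t,b)).$$

THEOREM 1.3 (Castro & Precup). *For all $s\in S_1$, $t\in S_2$ and $b\in A_2$, and in particular for the transferred action, $Q_2^*(t,b)\ge V_1^*(s)-d_\approx(s,t)$.*

PROOF. Take $d=d_\approx$. By (3), every entry of $Q_2^*(t,\cdot)$ is within $d(s,t)+\gamma\varepsilon$ of $V_1^*(s)$. The largest entry gives $\varepsilon\le\gamma\varepsilon$, so $\varepsilon\le0$. The entry at $b$ then gives the claim. ∎

**Return of the transferred policy:** The results above concern one transferred action followed by optimal behavior. The same argument also controls the whole return, provided that the source state is chosen by Castro & Precup's pessimistic rule.

THEOREM 1.4. *Let $d$ be $d_L$, $d_\approx$ or (if $A_1=A_2$) $d_\sim$. For each $t\in S_2$, let $s_t$ maximize $V_1^*(s)-d(s,t)$, and let $\pi(t)$ be an action $b$ minimizing $d((s_t,\pi^*(s_t)),(t,b))$. Then the value of following $\pi$ forever in $M_2$ satisfies*

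$$V_2^\pi(t)\ \ge\ \max_s\big(V_1^*(s)-d(s,t)\big)\ \ge\ V_2^*(t)-2\min_s d(s,t).$$

PROOF. Let $\delta=\max_{s,t}\big(V_1^*(s)-V_2^\pi(t)-d(s,t)\big)$. By the choice of $s_t$, this maximum is attained at some pair $(s_t,t)$. Put $a=\pi^*(s_t)$ and $b=\pi(t)$. For each of the three distances, $d((s_t,a),(t,b))\le d(s_t,t)$. With $\lambda$ attaining the minimum in (2), the Bellman equations for $V_1^*$ and $V_2^\pi$ give

$$\begin{aligned}V_1^*(s_t)-V_2^\pi(t)&=R_1(s_t,a)-R_2(t,b)+\gamma\sum_{x,y}\lambda(x,y)\big(V_1^*(x)-V_2^\pi(y)\big)\\&\le d(s_t,t)+\gamma\delta.\end{aligned}$$

Thus $\delta\le\gamma\delta$, so $\delta\le0$, which is the first inequality. The second follows from $V_1^*(s)\ge V_2^*(t)-d(s,t)$, proved above for each distance. ∎

For comparison, Tao et al. (2025a, 2025b) bound the loss in return of a different policy, the one that copies from the nearest state, by $\frac{2}{1-\gamma}\max_t\min_s d(s,t)$. Acting on the best of several lower bounds is also the idea behind generalized policy improvement (Barreto et al., 2017).

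## 2. TIGHTNESS RESULTS

One example with three states settles Theorems 1.1 and 1.2 for every $\gamma$. Both MDPs have actions $a$ and $b$. The source has a single state $s$, and we take $\pi^*(s)=a$. The target has states $t$ and $z$, and all its transitions lead to $z$. All rewards are $0$, except

$$R_2(t,a)=-1,\qquad R_2(t,b)=1.$$

For $d=d_\sim$ or $d=d_L$, the defining equation reads $d(s,z)=\gamma d(s,z)$, so $d(s,z)=0$. Every state-action distance between $s$ and $t$ is therefore $1$, and $d(s,t)=1$. Both methods may transfer $a$, which loses $V_2^*(t)-Q_2^*(t,a)=2=2d(s,t)$.

No rule for breaking ties can lower the constant. For $0<\eta<1/3$, change the rewards to

$$R_1(s,b)=R_2(z,b)=-\eta,\qquad R_2(t,a)=-1+2\eta,\qquad R_2(t,b)=1-\eta.$$

We still have $d(s,z)=0$ and $V_2^*(z)=0$, and the state-action distances become:

| | $(t,a)$ | $(t,b)$ |
|---|---|---|
| $(s,a)$ | $1-2\eta$ | $1-\eta$ |
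| $(s,b)$ | $1-3\eta$ | $1$ |

Hence $d_\sim(s,t)=1$ and $d_L(s,t)=1-\eta$. Now $a$ is the only optimal source action, and both methods must transfer it. The loss is $2-3\eta$, and its ratio to either distance tends to $2$ as $\eta\to0$.

## 3. CONCLUSIONS AND FUTURE WORK

For finite discounted MDPs, all three theorems of Castro & Precup follow from inequality (3), which uses only the Bellman equations and the definition of the distance. The earlier arguments were not long, but the approximating sequences, their convergence and the separate step from values to action values are all unnecessary. Examining the worst pair of states also explains the pessimistic rule: it selects exactly the source state at which the violation is largest, and this yields a bound on the whole return. We have not determined how much return the nearest-state rule can lose in the worst case.
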